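# The Sharpest Turn of a Tour Through Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the angular-metric traveling salesman problem, a geometric case of the symmetric quadratic traveling salesman problem, a tour pays for its changes of direction. We consider $n$ independent random points with a continuous positive density $f$ on a planar convex body whose boundary is $C^3$ and has positive curvature $\kappa$. Every tour has to turn at least as sharply as the convex hull of the points. We prove that this bound is asymptotically tight. With high probability there is a tour through all points whose largest turning angle is $1+o(1)$ times the largest exterior angle of the hull. Both angles are asymptotic to $(2\mu\log n/n)^{1/3}$, where $\mu$ is the maximum of $\kappa^2/f$ on the boundary. We also show that, for every fixed $p\ge1$, the minimum sum of the $p$-th powers of the turning angles has expectation of order $n^{1-p/3}$. For $p<3$ this last statement holds in convex polygons as well.

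**Keywords:** angular-metric traveling salesman problem, bottleneck problem, random points, convex hull, probabilistic analysis

**MSC 2020:** 60D05, 90C27, 52A22

## 1 Introduction

In the *Symmetric Quadratic Traveling Salesman Problem* each triple of successive nodes of a tour contributes to its cost. The best known geometric case is the *Angular-Metric Traveling Salesman Problem* of Aggarwal et al. [1], which asks for a tour through given points with minimum total turning angle. It is **NP**-hard and can be approximated within a factor $O(\log n)$ [1]. Fischer and Helmberg [9] test their cutting planes on random points in a square, and they also solve an instance with squared angles in order to suppress sharp turns. Raising the exponent further leads to the *bottleneck problem* of making the sharpest turn as mild as possible. This question about angle-restricted tours [8] is **NP**-hard as well [6].

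For Euclidean distances the optimal values on random points are well understood. The length of a shortest tour obeys the law of Beardwood, Halton and Hammersley [3], and the smallest possible longest edge is determined by a local obstruction [2, 4, 11]. For angles there are computational studies, *e.g.*, [15], but we know of no corresponding law. The closest result is due to Savla, Frazzoli and Bullo [14], who visit $n$ uniform points in a rectangle by a curve of bounded curvature and length $O(n^{2/3})$. The inscribed tour has total turning angle $O(n^{2/3})$. Bounded curvature of the curve does not, however, keep the individual angles of that tour small.

This paper determines the asymptotic optimal value of the bottleneck problem for a continuous positive density on a convex body with $C^3$ boundary of positive curvature (Theorem 3.1). The largest exterior angle of the convex hull is an obvious lower bound, and we show that it is attained up to a factor $1+o(1)$. For uniform points in a disc the optimal value is
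$$(1+o(1))\left(\frac{2\pi\log n}{n}\right)^{1/3}$$
with high probability. The hull has only about $n^{1/3}$ vertices [13], and the values of the density away from the boundary do not enter the answer.

The lower bound is a calculation with empty caps of a standard type (Section 3.1). The difficulty is to build the tour. Empty regions in the interior are larger than those at the boundary, the tour has to curve more strongly there, and it must use every point exactly once.

In Section 2 we construct a long curve of bounded curvature that passes close to every point of the body. The tour follows this curve many times. In the interior it crosses empty regions in a straight line and makes up for the lost turning elsewhere. Near the boundary it follows a convex envelope, and this yields the exact constant (Sections 3.2 and 3.3). Cells of length $\theta$ and width $\theta^2$ already appear in [14]. The distinction between rich and poor cells is borrowed from the work on random geometric graphs [2, 4], and the count of antichains follows Hammersley [10].

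Section 4 treats sums of $p$-th powers of the angles for fixed $p\ge1$. The expected optimum has order $n^{1-p/3}$ in convex bodies with $C^3$ boundary and, if $p<3$, in convex polygons. For uniform points in a square, the two objectives used in [9] therefore grow like $n^{2/3}$ and $n^{1/3}$. The upper bound comes from a sorting rule in the spirit of the space-filling curve heuristic [12]. For these sums we determine the order only.

## 2 The Model and its Guiding Curve

Let $K\subset\mathbb R^2$ be a convex body, and let $f$ be a probability density on $K$ with $0<f_{\min}\le f\le f_{\max}<\infty$. The *sample* consists of $n$ independent points with density $f$. A *tour* is a cyclic order of the sample. If $a,b,c$ are successive points, the *turn* at $b$ is the angle in $[0,\pi]$ between $b-a$ and $c-b$. Up to scaling and rounding this is the cost function (28) of [9]. We write

- $\tau_n$ for the minimum, over all tours, of the largest turn,
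- $S_{n,p}$ for the minimum, over all tours, of the sum of the $p$-th powers of the turns,
- $\alpha_n$ for the largest exterior angle of the convex hull of the sample.

An event holds *with high probability* (w.h.p.) if its probability tends to one. Implied constants may depend on $K$, $f$ and all fixed parameters, but not on $n$ or on the small parameter $\theta$ below.

**Observation 2.1** *We have $\tau_n\ge\alpha_n$.*

**Proof.** Both tour neighbors of a hull vertex lie in the cone spanned by the hull at this vertex. □

For the rest of this section let $\partial K$ be $C^3$, with curvature $\kappa\ge0$. The *depth* of a point of $K$ is its distance from $\partial K$. Fix $\varepsilon\in(0,1]$ and let $\theta\to0$.

Let $\gamma$ be the counterclockwise unit speed parametrization of $\partial K$, with period $\Lambda$ and inner normal $\nu_0$. Fix $t_0>0$ so small that $(\sigma,t)\mapsto\gamma(\sigma)+t\nu_0(\sigma)$ gives $C^2$ coordinates on the points of depth $t\le2t_0$. The points of depth at most $t_0$ form the *collar* of $K$. Put
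$$N=\lceil 3t_0/(\varepsilon\theta^2)\rceil,\qquad (d_0,\dots,d_{2N+1})=(N,\dots,1,0,0,1,\dots,N).$$
Fix a smooth nondecreasing function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. The *spiral* of $K$ is the curve $\gamma(\sigma)+t(\sigma)\nu_0(\sigma)$ with
$$t(\sigma)=\frac{t_0}{N}\Big(d_i+(d_{i+1}-d_i)\,\chi(\sigma/\Lambda-i)\Big),\qquad i\Lambda\le\sigma\le(i+1)\Lambda,\quad 0\le i\le2N .$$
It winds out to the boundary and back, and its two end pieces do not depend on $\theta$.

The points of depth at least $t_0$ are covered by the collars of finitely many small discs lying at depth greater than $t_0/2$. Form the spirals of these discs in the same way. Join all spirals into one closed $C^2$ curve by fixed regular arcs of depth greater than $t_0/2$. This is the *guiding curve* $\Gamma$. We parametrize it by arc length and denote its left unit normal by $\nu$.

**Lemma 2.2** *There is an $M\ge1$, depending only on $K$, such that the following holds for every fixed $C$ and all small $\theta$.*

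1. *$\Gamma$ has length $\Theta(\theta^{-2})$ and curvature at most $M$ in absolute value. Every point of $K$ is within distance $\varepsilon\theta^2/3$ of $\Gamma$.*
2. *$\Gamma(\sigma)+u\nu(\sigma)\in K$ for $0\le u\le C\theta^2$. For every point $z$, the parameters $\sigma$ with $|\Gamma(\sigma)-z|\le C\theta^2$ are covered by $O(1)$ intervals of length $\theta$.*
3. *The points of $\Gamma$ of depth at most $\theta^2\log(1/\theta)$ form a single arc of length $O(\log(1/\theta))$, the* outer arc*. At depth $o(1)$, the depth along $\Gamma$ changes at rate $O(\theta^2)$, and the curvature of $\Gamma$ differs by $o(1)$ from the curvature at the nearest boundary point.*

**Proof.** On each spiral $t'$ and $t''$ are $O(\theta^2)$. Hence its tangent and curvature differ by $O(\theta^2)$ from those of the parallel curve at the same depth, which has curvature $\kappa/(1-t\kappa)$. In each half of a spiral, successive revolutions are $t_0/N=\Theta(\theta^2)$ apart, and $t_0/N\le\varepsilon\theta^2/3$. In particular, a range of depths of length $O(\theta^2)$ is met by $O(1)$ revolutions. All statements follow, because the number of spirals and the joining arcs are fixed. □

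Next we introduce coordinates along $\Gamma$. Extend $\Gamma$ periodically to $\mathbb R$, let $\varphi(\sigma)$ be a continuous choice of its tangent angle, and define
$$\Psi(x,y)=\Gamma(\theta x)+\theta^2y\,\nu(\theta x),\qquad G(x)=\frac1\theta\int_0^x\varphi(\theta\xi)\,d\xi .$$
Then $G''(x)$ is the curvature of $\Gamma$ at $\theta x$, so $|G''|\le M$. We call $(x,G(x)+y)$ the *development* of $(x,y)$. Directions in the plane correspond to slopes in the development.

**Lemma 2.3** *Let $C$ be fixed, $\Delta=x'-x$ and $v=\Psi(x',y')-\Psi(x,y)$.*

1. *On every set $[x,x+C]\times[-C,C]$ the map $\Psi$ is injective with Jacobian $(1+o(1))\theta^3$.*
2. *If $1/C\le\Delta\le C$ and $|y|,|y'|\le C$, then the direction angle of $v$ is*
$$\theta\,\frac{(G(x')+y')-(G(x)+y)}{\Delta}+O(\theta^3).$$
3. *If $\Delta>0$ and $|y|,|y'|\le1$, then $v$ makes an angle $O(\theta(\Delta+1/\Delta))$ with the tangents of $\Gamma$ at $\theta x$ and at $\theta x'$.*

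**Proof.** Put $\delta(\xi)=\theta(G'(\xi)-G'(x))$, so that $|\delta(\xi)|\le M\theta|\xi-x|$. The tangential and normal components of $v$ at $\Gamma(\theta x)$ are
$$\theta\int_x^{x'}\cos\delta(\xi)\,d\xi-\theta^2y'\sin\delta(x'),\qquad \theta\int_x^{x'}\sin\delta(\xi)\,d\xi+\theta^2\big(y'\cos\delta(x')-y\big).$$
For bounded arguments these equal
$$\theta\Delta(1+O(\theta^2)),\qquad \theta^2\big(G(x')-G(x)-G'(x)\Delta+y'-y\big)+O(\theta^4).$$
This gives injectivity and part 2. The Jacobian is $\theta^3(1-\theta^2yG''(x))$.

Part 3 is trivial if $M\theta\Delta>1$. Otherwise the first component is at least $\theta\Delta/3$, and the second is at most $\theta^2(M\Delta^2/2+2)$ in absolute value. The two tangents differ by at most $M\theta\Delta$. □

## 3 The sharpest turn

Throughout this section $\partial K$ is $C^3$ with curvature $\kappa\ge\kappa_{\min}>0$, and $f$ is continuous and positive on $K$. Put
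$$\mu=\max_{z\in\partial K}\frac{\kappa(z)^2}{f(z)},\qquad \vartheta_n=\left(\frac{2\mu\log n}{n}\right)^{1/3}.$$

**Theorem 3.1** *Under these assumptions, for every fixed $\eta\in(0,1/10)$, w.h.p.*
$$(1-\eta)\vartheta_n\le\alpha_n\le\tau_n\le(1+5\eta)\vartheta_n .$$
*In particular, $\tau_n/\vartheta_n$ and $\tau_n/\alpha_n$ tend to $1$ in probability.*

The middle inequality is Observation 2.1. We start with the first one.

### 3.1 The convex hull bound

**Lemma 3.2** *W.h.p. $\alpha_n\ge(1-\eta)\vartheta_n$.*

**Proof.** Let $\theta=(1-\eta)\vartheta_n$. Near a maximizer of $\kappa^2/f$ there is a fixed boundary arc on which $(1-\eta)^3\mu f/\kappa^2\le1-\eta$. At a point $z$ of this arc use Cartesian coordinates $(u,v)$ along the tangent and the inner normal. For a small fixed $\delta>0$ put
$$Y_z=K\cap\{|u|\le\delta\theta,\ v\le\delta\theta^2\},\qquad Z_z=K\cap\{v\le\delta\theta^2+(|u|+\delta\theta)\tan(\theta/2)\}.$$
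Let $E_z$ be the event that $Z_z$ contains exactly one sample point $(u_0,v_0)$ and that this point lies in $Y_z$. On $E_z$ all other sample points satisfy $v-v_0>|u-u_0|\tan(\theta/2)$, and so $\alpha_n\ge\theta$.

Since the curvature is positive, $K\subset\{v\ge cu^2\}$ for a constant $c>0$. Thus $Z_z$ lies within distance $O(\theta)$ of $z$, and its area divided by $\theta^3$ is
$$2\int_0^{1/\kappa(z)}\Big(\frac x2-\frac{\kappa(z)x^2}2\Big)dx+O(\delta)+o(1)=\frac1{6\kappa(z)^2}+O(\delta)+o(1).$$
Write $\mathbb P(Z)$ for the $f$-measure of a set $Z$. For small $\delta$ we obtain $n\mathbb P(Z_z)\le\frac13(1-\eta/2)\log n$, while $n\mathbb P(Y_z)=\Theta(\log n)$. Therefore
$$\mathbb P(E_z)=n\mathbb P(Y_z)(1-\mathbb P(Z_z))^{n-1}\ge n^{-(1-\eta/2)/3}$$
for large $n$.

Choose $\Omega(1/\theta)$ points $z$ on the arc whose sets $Z_z$ are disjoint. The expected number of events $E_z$ that occur tends to infinity. For two of these points,
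$$\mathbb P(E_z\cap E_{z'})=n(n-1)\mathbb P(Y_z)\mathbb P(Y_{z'})\big(1-\mathbb P(Z_z)-\mathbb P(Z_{z'})\big)^{n-2}\le(1+o(1))\mathbb P(E_z)\mathbb P(E_{z'}).$$
Chebyshev's inequality completes the proof. □

### 3.2 Cells, holes and chains

We fix the constants for the upper bound in the following order. Let $C_0=1+5/\kappa_{\min}$. Let $0<w\le1/(24M)$ be small enough, in terms of $\eta$ and $K$ only, for inequality (3) below. Then put
$$q=\lceil24/\eta^2\rceil,\quad \varepsilon=w/q,\quad B=\Big\lceil\frac1{\mu f_{\min}\varepsilon^2}\Big\rceil,\quad A=12Bw,\quad m=A/\varepsilon,\quad W=7M(A+1)^2 .$$
Note that $m$ is an integer. We also use
$$k=\left\lceil\frac{\log n}{(\log\log n)^{1/2}}\right\rceil,\qquad k'=\frac{\log n}{(\log\log n)^{1/4}},$$
so that $k=o(k')$ and $k'=o(\log n)$.

Construct $\Gamma$ for this $\varepsilon$ and for $\theta=\vartheta_n$. Keeping $\Gamma$ fixed, change $\theta$ by a factor $1+O(\theta^3)$ so that the length of $\Gamma$ equals $L\varepsilon\theta$ for an integer $L\equiv1\pmod m$. Then
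$$n\theta^3=(2\mu+o(1))\log n,\qquad L=O(\theta^{-3})=o(n).$$

The numbers $x\in\varepsilon\mathbb Z$, taken modulo $L\varepsilon$, are called *marks*. For a mark $x$ and for $y\in\varepsilon\mathbb Z$, $s\in\mathbb Z$ with $|y|,|s|\le W$, define the *cell*
$$Q(x,y,s)=\big\{\Psi(x+\xi,\ y+s\xi+\zeta):\ |\xi|,|\zeta|\le\varepsilon/2\big\}.$$
Its area is $(1+o(1))\varepsilon^2\theta^3$. A cell contained in $K$ is *rich* if it contains at least $k'$ sample points, and *poor* otherwise. By Lemma 2.2, the cells $Q(x,y,0)$ with $y\ge\varepsilon$ are contained in $K$, and the cells $Q(x,0,0)$ cover $K$.

The next lemma bounds the size of holes. The bound is sharper along the outer arc, because this arc carries only $n^{1/3+o(1)}$ marks.

**Lemma 3.3** *W.h.p. the following statements hold.*

1. *There are no $B$ poor cells with disjoint interiors whose marks lie in an interval of length $BA$.*
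2. *Let $x_0$ be a mark on the outer arc, and let $\kappa_0$ be the curvature at the nearest boundary point. The number of poor cells $Q(x,y,0)$ with $|x-x_0|\le C_0$ and $y\ge\varepsilon$ is at most $(1+\eta)/(6\kappa_0^2\varepsilon^2)$.*

**Proof.** Consider a bounded number of cells in $K$ with disjoint interiors, and let $\lambda=\Theta(\log n)$ be the expected number of sample points in their union. If all of them are poor, the union contains $o(\lambda)$ points. By Chernoff's bound this has probability at most $\exp(-(1-o(1))\lambda)$.

In part 1 we have $\lambda\ge(1-o(1))B\varepsilon^2f_{\min}n\theta^3\ge(2-o(1))\log n$, and there are $O(L)$ choices of cells.

In part 2 take the least number of cells that violates the bound. Let $f_0$ be the density at the nearest boundary point. Since $\mu f_0\ge\kappa_0^2$,
$$\lambda\ge(1-o(1))\frac{1+\eta}{6\kappa_0^2}\,f_0\,2\mu\log n\ge(1-o(1))\frac{1+\eta}3\log n .$$
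The number of choices is $O(\theta^{-1}\log n)=n^{1/3+o(1)}$. □

For a mark $x$, write $z\prec_xz'$ if $z'-z\ne0$ makes an angle of at most $\eta\theta$ with the tangent of $\Gamma$ at $\theta x$. This is a partial order, since the cone is convex.

**Lemma 3.4** *W.h.p., for every mark $x$, the sample points in $Q(x,0,0)$ can be partitioned into at most $k$ chains of $\prec_x$.*

**Proof.** In tangent coordinates $(u,v)$ at $\Gamma(\theta x)$, the cell has $u=O(\theta)$ and $v=O(\theta^2)$. Use the coordinates $v+u\tan(\eta\theta)$ and $v-u\tan(\eta\theta)$. Both range over intervals of length $O(\theta^2)$, and the density in these coordinates is $O(1/\theta)$.

An antichain can be ordered so that both coordinates increase. Hence the expected number of antichains of size $k$ is at most
$$\frac{(O(n\theta^3))^k}{(k!)^2}\le\left(\frac{O(\log n)}{k^2}\right)^k=n^{-\omega(1)} .$$
Take a union bound over the marks. By Dilworth's theorem [5], a finite partial order without an antichain of size $k$ is a union of fewer than $k$ chains. □

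### 3.3 Construction of the tour

**Proof of Theorem 3.1.** It remains to prove the upper bound. Assume the conclusions of Lemmas 3.3 and 3.4. The rest of the argument is deterministic.

We let $x$ run over an interval of length $kLA$ with its ends identified. This corresponds to $mk$ *rounds* of $\Gamma$. The plan is to construct a continuous piecewise linear function $F$ close to $G$ whose slope jumps by at most $1+2\eta$, and then to replace its break points by sample points.

**(S1) Gates.** The multiples of $A=m\varepsilon$ are called *gates*. Since $m$ and $L$ are coprime, exactly $k$ gates lie over each mark. Assign each sample point to one mark $x$ whose cell $Q(x,0,0)$ contains it. Split the points assigned to $x$ into $k$ chains of $\prec_x$, some possibly empty, and give one chain to each gate over $x$.

In each round, consider the first $B$ gates on the outer arc. Their depth is $(1-o(1))\theta^2\log(1/\theta)$, so their cells $Q(x,0,0)$ lie in $K$. By Lemma 3.3, one of these cells is rich. The same holds for the last $B$ gates on the outer arc. The closed interval between two gates chosen in this way is the *boundary stretch* of the round.

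An interval between consecutive gates that is not part of a boundary stretch is a *link*. Along links the depth is at least $\frac12\theta^2\log(1/\theta)$, so all cells over their marks lie in $K$.

**(S2) Links.** Call a multiple $x$ of $w$ in a link *clean* if all cells $Q(x,y,s)$ over it are rich.

**Claim 1.** On each link there is a continuous piecewise linear function $F$ with the following properties. At both ends it has the same value and slope as $G$. Its slope jumps only at clean points, and by at most $1/2$. Moreover, $|F'-G'|\le7MA$ and $|F-G|\le7MA^2$.

*Proof of Claim 1.* Shift the link to $[0,A]$. Each of $(0,A/3]$ and $[2A/3,A)$ contains $4B$ multiples of $w$. By Lemma 3.3, at least $3B$ of them are clean. Let $R_1$ and $R_2$ be these two sets of clean points, with means $r_1$ and $r_2$. Define $\beta_1,\beta_2$ by
$$\beta_1+\beta_2=\int_0^AG''(x)\,dx,\qquad \beta_1r_1+\beta_2r_2=\int_0^AxG''(x)\,dx. \tag{1}$$
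Since $r_2-r_1\ge A/3$, we have $|\beta_1|,|\beta_2|\le3MA$.

Start $F$ with the value and slope of $G$ at $0$, and change its slope by $\beta_i/|R_i|$ at each point of $R_i$. Each jump is at most $3MA/(3B)=12Mw\le1/2$ in absolute value. Equations (1) give $F'(A)=G'(A)$ and $F(A)=G(A)$. Finally, $|F'-G'|\le|\beta_1|+|\beta_2|+MA\le7MA$, and integration gives the last bound. This proves Claim 1.

The points $x\in R_1\cup R_2$ are called *helpers*. Such a helper receives the rich cell $Q(x,y,s)$, where $y\in\varepsilon\mathbb Z$ is nearest to $F(x)-G(x)$ and $s\in\mathbb Z$ is nearest to $F'(x+)-G'(x)$.

**(S3) Boundary stretches.** On a boundary stretch $G''\ge\kappa_{\min}-o(1)$, so $G$ is strictly convex. A gate of the stretch is *active* if its chain is nonempty or if it is an end of the stretch. For each multiple $rw$ of $w$ in the stretch, consider the *column*
$$J_r=\{x\in\varepsilon\mathbb Z:\ |x-rw|\le(1-\eta)w/2\}.$$
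It contains at least $(1-2\eta)q$ marks, and different columns are at least $\eta w$ apart. Choose one *candidate* $(x_r,y_r)$ in each column:

- If $rw$ is an active gate, take $(x_r,y_r)=(rw,0)$.
- Otherwise take $x_r\in J_r$ and $y_r\ge\varepsilon$ so that $Q(x_r,y_r,0)$ is rich and $y_r$ is minimal. By Lemma 3.3 this is possible with $y_r\le B\varepsilon\le W$.

In both cases the cells $Q(x,y,0)$ with $x\in J_r$ and $\varepsilon\le y<y_r$ are poor. Their number is at least
$$(1-2\eta)\,w\,(y_r-\varepsilon)/\varepsilon^2. \tag{2}$$

Let $F$ be the lower convex envelope of the points $(x_r,G(x_r)+y_r)$. Since $G$ is convex, $F\ge G$. Hence $F=G$ at every active gate, and by strict convexity of $G$ every active gate is a vertex of $F$.

Together with (S2), this defines $F$ on the whole route. At any point $x_0$ put
$$a=F'(x_0+)-G'(x_0),\qquad b=G'(x_0)-F'(x_0-),$$
so that the slope of $F$ jumps by $a+b$. At an end of a stretch, the number belonging to the adjacent link is zero. We write $a_+=\max(a,0)$.

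**Claim 2.** At every vertex $x_0$ of a boundary stretch, $a_++b_+\le1+2\eta$.

*Proof of Claim 2.* Let $\kappa_0$ be as in Lemma 3.3. Choose $\kappa'=\kappa_0+o(1)$ with $\kappa'\ge\kappa_0$ and $G''\le\kappa'$ on $[x_0-C_0,x_0+C_0]$. Put $a'=\min(a_+,2)$ and $b'=\min(b_+,2)$.

Suppose $a'>0$. As long as $x_0+u$ lies in the stretch and $0\le u\le2a'/\kappa'$, convexity of $F$ gives
$$F(x_0+u)-G(x_0+u)\ge\psi(u):=a'u-\kappa'u^2/2 .$$
Since $F=G$ at the right end of the stretch, the whole interval $[x_0,x_0+2a'/\kappa']$ lies in the stretch. Every candidate in this interval satisfies $y_r\ge\psi(x_r-x_0)$.

On $[0,2a'/\kappa']$ the function $\psi$ is $2$-Lipschitz, vanishes at both ends and has integral $2a'^3/(3\kappa'^2)$. This interval has length at most $4/\kappa_{\min}$. Comparing the integral with a Riemann sum, we obtain
$$\sum_{r:\ x_0<x_r\le x_0+2a'/\kappa'}w(y_r-\varepsilon)\ge\frac{2a'^3}{3\kappa'^2}-C_1w ,$$
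where $C_1$ depends only on $K$. This is trivially true for $a'=0$, and the same estimate holds with $b'$ to the left of $x_0$. The two sums use different columns, all within distance $C_0$ of $x_0$. So (2) and part 2 of Lemma 3.3 yield
$$(1-2\eta)\left(\frac{2(a'^3+b'^3)}{3\kappa'^2}-2C_1w\right)\le\frac{1+\eta}{6\kappa_0^2}.$$
For $w$ small in terms of $\eta$ and $K$, and for large $n$, it follows that
$$(a'+b')^3\le4(a'^3+b'^3)\le\frac{1+\eta}{1-2\eta}+12C_1w\kappa'^2+o(1)\le1+6\eta. \tag{3}$$
Thus $a'+b'\le1+2\eta<2$. The truncation at $2$ had no effect, and Claim 2 is proved.

We note three consequences.

- At an active gate $a,b\ge0$, because $F$ touches $G$ from above.
- At every vertex $0\le a+b\le1+2\eta$, and hence $|a|,|b|\le2$.
- Along an edge of $F$ the function $G'$ therefore increases by at most $4$, so the edge has horizontal length at most $C_0$.

Every vertex $x_r$ that is not an active gate becomes a helper, with the rich cell $Q(x_r,y_r,0)$. An end $x$ of the stretch whose chain is empty also becomes a helper, with the rich cell $Q(x,0,0)$. In each nonempty chain of a boundary stretch we *protect* one point.

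**(S4) Distinct points for the helpers.**

**Claim 3.** One can choose an unprotected sample point in the cell of each helper so that all chosen points are distinct.

*Proof of Claim 3.* Helpers are at least $\eta w$ apart, and there are $mk$ rounds. By part 2 of Lemma 2.2, each sample point lies in the cells of $O(k)$ helpers.

A cell that contains a protected point belongs to the spiral of $K$. In the collar coordinates $(\sigma,t)$, every cell of this spiral has extent $O(\theta)$ in $\sigma$ and $O(\theta^2)$ in $t$. It therefore meets only $O(1)$ cells $Q(x,0,0)$ of the outer arc, and so it contains $O(k)$ protected points.

Each helper thus has at least $k'-O(k)$ points to choose from. For large $n$ this exceeds the number of helpers that can choose any given point. Hall's condition follows by double counting, which proves Claim 3.

**(S5) The tour.** Delete the chosen points from their chains. What remains of a chain is still a chain. In a boundary stretch no nonempty chain becomes empty, because of the protected points.

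The *stations* are the helpers and the gates whose remaining chain is nonempty. The cell of a gate $x$ is $Q(x,0,0)$. Visit the stations in the order of $x$. At a helper take its chosen point, and at a gate traverse the remaining chain in increasing order. Every sample point is visited exactly once.

Every break point of $F$ is a station, since $F$ has no break at a gate between two links. Consecutive stations are at least $\eta w$ and at most a constant apart, and $F$ is linear between them.

**Claim 4.** If $F$ has slope $\rho$ between two consecutive stations, then the tour edge joining them has a direction angle within $\eta\theta$ of $\rho\theta$.

*Proof of Claim 4.* Let $x$ be one of the two stations and $Q(x,y,s)$ its cell. By construction,
$$|G(x)+y-F(x)|\le\varepsilon/2,\qquad |G'(x)+s-\rho|\le2 .$$
A point of the cell has development $(x+\xi,\ G(x+\xi)+y+s\xi+\zeta)$ with $|\xi|,|\zeta|\le\varepsilon/2$. Its vertical distance from the line of slope $\rho$ through $(x,F(x))$ is at most
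$$M\varepsilon^2/8+\varepsilon/2+\varepsilon/2+2\cdot\varepsilon/2\le3\varepsilon .$$
This line is the same for both stations. The two ends of the edge are horizontally at least $\eta w-\varepsilon\ge\eta w/2$ apart. So the slope of the developed edge differs from $\rho$ by at most $12/(\eta q)\le\eta/2$. Part 2 of Lemma 2.3 now proves Claim 4.

It remains to bound the turns. At a station consisting of one point, the slope of $F$ jumps by at most $1+2\eta$ in absolute value. By Claim 4 the turn is at most $(1+4\eta)\theta$.

At a gate $x$ with a longer chain, every edge of the chain has a direction within $\eta\theta$ of $\theta G'(x)$. Also $0\le a,b\le1+2\eta$ at this gate. The turns at the first and the last point of the chain are therefore at most $(b+2\eta)\theta$ and $(a+2\eta)\theta$. The turns at its other points are at most $2\eta\theta$.

Hence $\tau_n\le(1+4\eta)\theta\le(1+5\eta)\vartheta_n$ for large $n$. □

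**Remark 3.5** Suppose $\eta$ is fixed, $K$ and $f$ are known, and coordinates along $\Gamma$ can be evaluated in unit time. Then the proof is a polynomial time algorithm. It counts points in cells and computes chain partitions, convex envelopes and one bipartite matching. The convex hull of the input certifies the quality of the resulting tour.

**Remark 3.6** The smoothness assumption cannot be dropped. At a corner of a square take coordinates in which the square is locally $\{v\ge|u|\}$, and let $r=n^{-1/2}$. With probability bounded away from zero, the region $\{v\le r+(|u|+r)/2\}$ contains exactly one sample point and this point has $v\le r$. Then $\tau_n\ge\alpha_n\ge2\arctan(1/2)$.

## 4 Sums of turning angles

For sums, rare large turns are affordable, and neither helpers nor a matching are needed. In this section $f$ only has to lie between two positive constants.

**Theorem 4.1** *Let $p\ge1$ be fixed. There are constants $c,C>0$, depending only on $p$, $K$, $f_{\min}$ and $f_{\max}$, with the following properties.*

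1. *For every convex body $K$, w.h.p. $S_{n,p}\ge c\,n^{1-p/3}$.*
2. *If $\partial K$ is $C^3$, or if $K$ is a convex polygon and $p<3$, then $\mathbb E\,S_{n,p}\le C\,n^{1-p/3}$.*

**Proof.** *Lower bound.* By Jensen's inequality it suffices to treat $p=1$. Let $K$ lie in the disc of radius $R$ about the origin. Consider a tour $z_1,\dots,z_n$ with unit edge directions $u_i$ and total turn at most $T$. Its length is
$$\sum_i\langle u_i,z_{i+1}-z_i\rangle=\sum_i\langle u_{i-1}-u_i,z_i\rangle\le RT,$$
which is a classical inequality of Fáry [7].

Fix an ordering of the sample and condition on its first two points. Describe the other $j=n-2$ points successively by edge lengths $l_i$ and signed turns. The joint density of these variables is at most $f_{\max}^j\prod l_i$. So the expected number of orderings with total turn at most $T$ is at most
$$n!\,f_{\max}^j\,\frac{(RT)^{2j}}{(2j)!}\,\frac{(2T)^j}{j!}\le n^2\left(\frac{e^2f_{\max}R^2T^3}{2j^2}\right)^j .$$
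This tends to zero for $T^3=n^2/(e^2f_{\max}R^2)$.

*Upper bound for a $C^3$ boundary.* By enlarging $C$ we may assume that $n$ is large. Construct $\Gamma$ for $\varepsilon=1$ and $\theta=n^{-1/3}$. The coordinate $x$ then runs over a circle of length $\Theta(n)$.

By Lemmas 2.2 and 2.3, every point of $K$ has at least one and at most $O(1)$ representations $\Psi(x,y)$ with $|y|\le1$. Choose one of them uniformly at random for each sample point. The Jacobian of $\Psi$ is $(1+o(1))/n$, and $\Psi(x,y)\in K$ for $0\le y\le1$. Hence the resulting values of $x$ are independent with a common density $\Theta(1/n)$.

Number the sample points $1,\dots,n$ by increasing $x$, and let $\ell=\lceil p\rceil+2$. Give point $i$ the successor $i+\ell$ modulo $n$. This produces $g=\gcd(n,\ell)$ cycles, the residue classes modulo $g$. For $j=1,\dots,g-1$ exchange the successors of $j(g+1)$ and $j(g+1)+1$. Each exchange merges two different cycles. We obtain a tour in which every step advances by $\ell-1$, $\ell$ or $\ell+1$ positions.

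Let $\Delta$ be the advance in $x$ along one step. Applying the distribution function of $x$ shows that $\Delta$ is within constant factors of $nU$, where $U$ is a sum of $h$ spacings of $n$ uniform points in $[0,1]$ and $\ell-1\le h\le\ell+2$. The variable $U$ has the beta distribution with parameters $h$ and $n+1-h$. Since $h>p$, both $\mathbb E\,\Delta^p$ and $\mathbb E\,\Delta^{-p}$ are bounded.

By part 3 of Lemma 2.3, the turn between two steps with advances $\Delta_1,\Delta_2$ is
$$O\big(\theta(\Delta_1+\Delta_1^{-1}+\Delta_2+\Delta_2^{-1})\big).$$
The expected cost of the tour is therefore $O(n\theta^p)=O(n^{1-p/3})$.

*Upper bound for a polygon.* Round off the corners of $K$ in sufficiently small neighborhoods. This gives a convex body $K_0\subset K$ with $C^3$ boundary that contains no corner. For a corner $z$ and $j\ge1$, let $K_{z,j}=z+2^{-j}(K_0-z)$. These bodies lie in $K$. Together with $K_0$ they cover all points of $K$ except the corners, and every point lies in $O(1)$ of them.

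Assign each sample point uniformly at random to one of the bodies containing it. Given the sizes of the groups, the points of each group are independent. After rescaling, their density on $K_0$ lies between two fixed positive constants.

Apply the previous case to each group, cut the resulting tours open and concatenate them. Groups with fewer than three points are traversed arbitrarily. Concatenation affects at most two turns per nonempty group. A group of size $N'$ thus contributes $O(N'^{\,1-p/3})$ in expectation. The group of $K_{z,j}$ has expected size $O(n4^{-j})$, and $0<1-p/3<1$. Jensen's inequality bounds the total by
$$O\Big(\sum_{j\ge0}(n4^{-j})^{1-p/3}\Big)=O(n^{1-p/3}).\qquad\square$$

Two questions remain open. We do not know whether $n^{p/3-1}S_{n,p}$ converges, which would be the analogue of the theorem of [3] for sums of angles. Theorem 3.1 also does not determine the order of the difference $\tau_n-\alpha_n$.
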